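# Optimal regret in matching bandits with arbitrarily correlated rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that repeatedly assigns $N$ users to $K\ge N$ resources must learn the value of each pairing from noisy rewards, and rewards observed together are often correlated. When the correlation is arbitrary, the best known regret over $T$ rounds is $O(N^2K\log T/\Delta)$, where $\Delta$ is the gap to the second-best assignment. The known lower bound is smaller by a factor of $N$. We close this gap: the optimal coefficient of $\log T$ is $\Theta(NK/\Delta)$. The result follows from a bound for every combinatorial semi-bandit. With $d$ items and actions of size at most $m$, the classical coefficient $md/\Delta$ can be replaced by $(d+mr)/\Delta$, where $r\le d$ counts the nontrivial constraints of the action polytope that can be tight at once. This dependence is optimal, and $r=O(m)$ for matchings in any graph and for matroid intersections. For assignments with a unique optimum, we also show that the standard CUCB algorithm is within a factor $O(\log N)$ of the optimal coefficient, with a bound that holds at every horizon.

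## 1 INTRODUCTION

Many allocation decisions are made in bundles. A base station assigns all of its users to channels at once, and a labor platform fills a day's jobs from a day's workers. The quality of each pairing is unknown at first and is revealed only by trying it. The outcomes within a bundle, however, are rarely independent. Interference degrades many channels together, and a storm delays every worker in a city.

This paper is about the effect of such *correlation* on *learning*. We ask: how much additional regret must a matching platform incur when it can assume nothing about the dependence among simultaneous rewards?

The natural model is the *stochastic combinatorial semi-bandit*. A learner repeatedly chooses a feasible set of at most $m$ out of $d$ items, observes the reward of each chosen item, and collects their sum. Assignment was one of its founding applications (Gai et al., 2010). There, the items are the $d=NK$ user-resource pairs, and $m=N$.

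**The cost of correlation.** With independent rewards, regret of order $d\log T/\Delta$ is achievable up to factors of $\log m$ (Degenne and Perchet, 2016). With arbitrary dependence, Kveton et al. (2015) prove an upper bound of order $md\log T/\Delta$. They also prove a matching lower bound, so correlation can multiply regret by the size of an action.

**Our focus.** That lower bound uses disjoint actions, so each item is always observed in the same company. Matchings are more flexible, since two pairs that appear together today can usually be separated tomorrow. To our knowledge, the best bounds for assignments with dependent rewards have remained
$$\Omega(NK\log T/\Delta)\qquad\text{and}\qquad O(N^2K\log T/\Delta).$$
*Which one is correct?* We show that it is the lower bound.

**Exploring with prices.** Our method attaches a price to each item, which determines how often the item is sampled. It then rearranges the samples so that the items of any one action are seldom measured together. The only obstacles to this rearrangement are the tight constraints of the action polytope. We call their maximum number the *rank* $r$ and show that only $r$ items' worth of exploration pays the factor $m$. The resulting coefficients of $\log T/\Delta$ are as follows.

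| Action set | Previous bound | This work |
|---|---|---|
| Any action set | $O(md)$ | $O(d+mr)$ |
| $N\times K$ assignments | $O(N^2K)$ | $\Theta(NK)$ |
| Perfect matchings of $n$ agents | $O(n^3)$ | $\Theta(n^2)$ |
| Matchings in any graph, matroid intersections | $O(md)$ | $O(d+m^2)$ |
| Paths in an acyclic graph with $n$ nodes | $O(md)$ | $O(d+mn)$ |

Section 3 defines the problem and the rank. Section 4 gives the general lower bound (Proposition 1) and the matching upper bound (Theorem 2). Section 5 treats the examples, including the new guarantee for CUCB (Theorem 5).

## 2 RELATED WORK

**Combinatorial semi-bandits.** Gai et al. (2010, 2012) obtained logarithmic regret with polynomial dependence on the number of items. Chen et al. (2013) improved that dependence with the CUCB algorithm, and Kveton et al. (2015) sharpened it to $O(md\log T/\Delta)$. The last of these is the closest work to ours. Its lower bound, like those of Merlis and Mannor (2020), is proved for a specially constructed action set. For a single matroid, the factor $m$ is known to be unnecessary (Kveton et al., 2014). That argument exchanges one item at a time, which is not possible for perfect matchings. Gap-free bounds are a separate question (see, e.g., Ye et al., 2025).

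**Independence and covariance.** For independent rewards, Combes et al. (2015) give instance-specific lower bounds, including for matchings, and the ESCB algorithm. Degenne and Perchet (2016) obtain the leading term $O(d\log^2m\,\log T/\Delta)$. Cuvelier et al. (2021a,b) give polynomial-time and asymptotically optimal algorithms. Other bounds adapt to the covariance matrix (Degenne and Perchet, 2016; Perrault et al., 2020; Zhou et al., 2024), but the factor $m$ returns when all covariances are positive constants. Sentenac et al. (2021) improve the rates for matchings when the mean rewards have rank one. We assume nothing about the means or the covariance.

**Experimental design.** Kiefer and Wolfowitz (1960) showed how to estimate all actions of a linear model with variance proportional to the dimension. Our Theorem 3 is an analogue for semi-bandit feedback under worst-case dependence. The phased scheme that turns it into a regret bound, in which actions are charged their estimated gaps, follows Wagenmaker et al. (2021).

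**Iterated rounding.** Counting tight constraints is the basis of iterated rounding (Lau et al., 2011). Bansal and Garg (2017) and Bansal (2019) showed that such rounding can be randomized so that the coordinates behave almost independently. Lemmas B.2 and B.3 are second-moment versions of their results, and we include short proofs. Our contribution is to use this rounding, together with prices and a separation argument, to construct exploration designs.

**Prices in assignment problems.** Dual solutions of the assignment problem are market-clearing prices (Shapley and Shubik, 1971). Jagadeesan et al. (2021) use suitably chosen dual solutions to learn market equilibria with logarithmic regret. Our analysis of CUCB combines a new bound on the slacks of averaged prices with a self-bounding step like that of Zimmert et al. (2019).

## 3 PROBLEM STATEMENT

### 3.1 Setup

There are $d$ items and a known set of actions $\mathcal X\subseteq\{0,1\}^d$. We identify an action with its set of items and let $m$ be the largest size of an action. Without loss of generality, every item belongs to some action.

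Reward vectors $Y_1,Y_2,\ldots$ are drawn i.i.d. from an unknown distribution on $[0,1]^d$ with mean $\theta$. The coordinates of $Y_t$ may depend on one another in any way. In round $t\in[T]$, the learner chooses $x_t\in\mathcal X$, observes $Y_t(e)$ for each $e\in x_t$, and earns $\langle Y_t,x_t\rangle$. The horizon $T$ is known.

### 3.2 Quantities of interest

***(a) Regret.*** The gap of an action and the regret are
$$\Delta(x)=\max_{x'\in\mathcal X}\langle\theta,x'-x\rangle,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(x_t).$$
We assume that some action is suboptimal and write $\Delta$ for the smallest positive gap. A policy, which may depend on $T$, is *consistent* if $R_T=o(T^a)$ for every $a>0$ and every reward distribution.

***(b) Rank.*** Let $P=\operatorname{conv}(\mathcal X)$. For a nonempty face $F$ of $P$, let $\operatorname{supp}F$ be the set of items used by some action in $F$.

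**Definition 1.** The *rank* of $\mathcal X$ is
$$r=\max_F\big(|\operatorname{supp}F|-\dim F\big).$$

In words, $r$ is the largest number of independent constraints, beyond nonnegativity, that are tight at a point of $P$. We always have $m\le r\le d$. Restricting $\mathcal X$ to a face cannot increase $d$, $m$ or $r$.

***(c) Designs.*** A design specifies which actions to play and how to weight what they reveal.

**Definition 2.** A *design* is a finite list of triples $(\lambda_j,x_j,a_j)$. Here $\lambda_j>0$ is a mass, $x_j\in\mathcal X$ is an action, and $a_j\in\mathbb R_{\ge0}^d$ is a weight vector that vanishes outside $x_j$. The *coverage* of the design and its *variance* at $y\in\mathcal X$ are
$$\phi=\sum_j\lambda_ja_j,\qquad V(y)=\sum_j\lambda_j\langle a_j,y\rangle^2.$$
The design is *unbiased* if $\phi_e=1$ for every item $e$. Its *cost* under a function $g$ is $\sum_j\lambda_jg(x_j)$.

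In $V(y)$, the weights from a single round are added before they are squared. This accounts for the worst possible dependence within a round.

## 4 MAIN RESULTS

We first express the known obstruction in terms of the rank, and then show that it is the only obstruction at this level of generality. Proofs are deferred to the Appendix.

**Lower bound.** The following is the construction of Kveton et al. (2015), with singleton actions added.

**Proposition 1.** *Let $m,L\ge2$ and $d\ge Lm$. Let $\mathcal X$ consist of $L$ disjoint blocks of size $m$ and the $d-Lm$ remaining singletons. Then $r=L(m-1)+1$. For every $\Delta\in(0,1/8]$, there is a reward distribution with gap $\Delta$ on which every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{d+mr}{100\,\Delta}.$$

When $d=Lm$, this is the familiar bound of order $md/\Delta$. In that case the rank is at least $d/2$, which is nearly as large as it can be.

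**Upper bound.** Every action set of smaller rank is easier.

> **Algorithm 1: Phased exploration with priced designs**
>
> Set $\beta=\log(m|\mathcal X|T^2)$, $\mathcal X_1=\mathcal X$ and $\hat\Delta_0\equiv0$. For $\ell=1,2,\ldots$, until $T$ rounds have been played:
>
> 1. If $\mathcal X_\ell$ has one action, play it in all remaining rounds.
> 2. Set $\epsilon_\ell=m2^{1-\ell}$ and $g_\ell=\hat\Delta_{\ell-1}+\epsilon_\ell$. Take the design of Theorem 3 for $\mathcal X_\ell$ and $g_\ell$, ignoring items that $\mathcal X_\ell$ does not use.
> 3. Play each $x_j$ for $n_j=\lceil128\beta\lambda_j/\epsilon_\ell\rceil$ rounds. Let $\bar Y_j$ be the average of the rewards observed in those rounds.
> 4. Set $\hat\theta_\ell(e)=\sum_j\lambda_ja_j(e)\bar Y_j(e)$ and $\hat\Delta_\ell(x)=\max_{x'\in\mathcal X_\ell}\langle\hat\theta_\ell,x'-x\rangle$.
> 5. Let $\mathcal X_{\ell+1}$ be the vertex set of the smallest face of $\operatorname{conv}(\mathcal X_\ell)$ that contains every $x\in\mathcal X_\ell$ with $\hat\Delta_\ell(x)\le\epsilon_\ell/4$.

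**Theorem 2.** *For every action set and every reward distribution on $[0,1]^d$, Algorithm 1 satisfies*
$$R_T\le\frac{12288\,(d+4mr)\log(m|\mathcal X|T^2)}{\Delta}+3d^2m\log_2\frac{4m}{\Delta}+2.$$
*In particular, $\limsup_{T\to\infty}R_T/\log T=O\big((d+mr)/\Delta\big)$.*

The algorithm does not know $\Delta$, does not estimate any covariance, and does not need a unique optimal action. Because $r\le d$, its coefficient of $\log T$ is never worse than $O(md/\Delta)$. By Proposition 1, its dependence on $d$, $m$ and $r$ cannot be improved.

The main work lies in constructing the designs.

**Theorem 3.** *Let $g$ be an affine function that is positive on $\mathcal X$. There is an unbiased design with at most $3d^2$ triples whose cost is at most $12(d+4mr)$ and whose variance satisfies $V(y)\le g(y)$ for all $y\in\mathcal X$.*

Taking $g\equiv1$ gives a statement about estimation alone. By Lemma A.1, a non-adaptive experiment with $O\big((d+mr)\log(2|\mathcal X|/\delta)/\epsilon^2+d^2\big)$ rounds estimates the value of every action to within $\epsilon$, with probability at least $1-\delta$.

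## 5 EXAMPLE SETTINGS

Theorem 2 reduces the statistical question to a count of tight constraints. We carry out this count in three settings.

### 5.1 Assignments

There are $N$ users and $K\ge\max(N,2)$ resources, and an action gives each user a distinct resource. At any point of the assignment polytope, the $N$ user constraints and at most $N$ resource constraints are tight. Hence $r\le2N$.

**Corollary 4.** *For assignments, Algorithm 1 has $\limsup_T R_T/\log T=O(NK/\Delta)$ under every reward distribution. Conversely, for every $\Delta\in(0,1/8]$ there is a distribution with independent rewards and gap $\Delta$ on which every consistent policy has*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{N(K-1)}{48\,\Delta}.$$

The order of the lower bound is known (Combes et al., 2015). The corollary says that allowing arbitrary dependence changes the worst-case coefficient by only a constant factor.

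Since $\log|\mathcal X|$ can be of order $N\log K$, the advantage of Algorithm 1 appears at long horizons. Our next result removes that qualification at the cost of a factor $\log N$.

Recall the CUCB algorithm (Chen et al., 2013). If item $e$ has been observed $k\ge1$ times with average $\hat\theta(e)$, its index is
$$U(e)=\min\Big\{1,\ \hat\theta(e)+\sqrt{\log(NKT)/k}\Big\}.$$
Unobserved items have index $1$. In each round, CUCB plays an assignment of maximum total index.

**Theorem 5.** *Suppose that the optimal assignment is unique. For every reward distribution and every $T$, CUCB satisfies*
$$R_T\le\frac{32\,(N+1)K\log(N+1)\log(NKT)}{\Delta}+2.$$

Thus one maximum-weight matching per round suffices for nearly optimal regret. The coefficient of $\log T$ improves on that of Kveton et al. (2015) by a factor of order $N/\log N$. It is also of smaller order than the $NK\log^2N/\Delta$ guarantee that Degenne and Perchet (2016) obtain under independence.

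### 5.2 General matchings and matroid intersections

Some platforms pair agents from a single population, as when players are matched in an online game. Others choose a set that must be independent in two matroids, such as a directed broadcast tree. These polytopes can have exponentially many constraints, but few independent ones are tight at a time.

**Corollary 6.** *The matchings of any graph have rank $r\le3m$. The common independent sets of any two matroids have rank $r\le2m$. In both cases, and when only actions of maximum size are allowed, Algorithm 1 has*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}=O\Big(\frac{d+m^2}{\Delta}\Big).$$
*For perfect matchings of the complete graph on an even number $n\ge4$ of vertices and $\Delta\le1/8$, the optimal worst-case coefficient is $\Theta(n^2/\Delta)$.*

### 5.3 Routing

Now let the actions be the source-to-sink paths of a directed acyclic multigraph with $n$ nodes and $d$ arcs.

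**Corollary 7.** *For paths, $r\le n-1$, and Algorithm 1 has $\limsup_TR_T/\log T=O\big((d+mn)/\Delta\big)$. This order is attained by the graphs that realize Proposition 1.*

The lower bound of Kveton et al. (2015) is itself a routing problem, with about as many nodes as arcs. Corollary 7 shows that the factor $m$ is paid per node rather than per arc.

## 6 DISCUSSION

**Summary.** Under arbitrary dependence, the coefficient of $\log T$ in a combinatorial semi-bandit is $O((d+mr)/\Delta)$, and this bound is tight in its parameters. For assignments and for pairings of a single population, it determines the optimal coefficient up to a constant.

**Proof intuition.** Theorem 3 has three ingredients.

1. A concave program produces item prices $s_e$ whose sum over any action $y$ is at most $g(y)$. If the items were measured in separate rounds, $1/s_e$ samples of each would give variance $g(y)$.
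2. Randomized rounding concentrates the samples on a sparse random set of items without changing the expected cost. An item selected with probability $1/m$ meets few other such items of the same action.
3. The rounding can fail on fewer than $2r$ items. Raising the selection probabilities by a total of $4r$, and mixing over ways of doing so, covers every item.

**Sample counts are not enough.** Consider a chain of $m$ links with $k$ parallel arcs in each, so that $d=mk$. Spend $n$ rounds and estimate each arc by its sample mean. If we cycle through $k$ disjoint paths, the variance bound for one of them is $md/n$. If we spread the rounds evenly over all $k^m$ paths, it is at most $(d+m^2)/n$ for every path. Both schedules sample each arc $n/k$ times. They differ only in which arcs are observed together, so an analysis based on counts cannot tell them apart.

**Takeaways for matching platforms.** A platform does not need to model common shocks in order to achieve the optimal worst-case rate. It needs to vary the combinations in which it tests uncertain pairs. For assignments, Theorem 5 shows that even the standard algorithm loses only a logarithmic factor.

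**Future work.** We have not analyzed the running time of Algorithm 1, and a polynomial-time version would be valuable. It is also open whether the bound $O(NK\log T/\Delta)$ holds for assignments at horizons polynomial in $N$ and $K$. Finally, $d+mr$ is not tight for every individual action set, as single matroids show. An exact characterization would be of interest.

---

# Appendix

## A TECHNICAL DETAILS

**Notation.** For a square matrix $M$, $\operatorname{diag}M$ is its diagonal part, and $\preceq$ is the positive semidefinite (PSD) order. For a vector $u$ and a set of items $A$, let $u(A)=\sum_{e\in A}u_e$. A coordinate is *fractional* if it lies in $(0,1)$.

**Computing the rank.** Suppose that $P=\{u\ge0:Bu\le b\}$, and let $u$ lie in the relative interior of a face $F$. Then $\operatorname{supp}u=\operatorname{supp}F$, and the constraints tight at $u$ define the affine hull of $F$. Therefore $|\operatorname{supp}F|-\dim F$ is the linear rank of the tight rows of $B$, restricted to $\operatorname{supp}u$.

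**Lemma A.1.** *Fix an unbiased design and $\tau>0$. Play each $x_j$ for $n_j\ge\tau\lambda_j$ rounds, and set $\hat\theta(e)=\sum_j\lambda_ja_j(e)\bar Y_j(e)$. For all $y\in\mathcal X$ and $\xi>0$,*
$$\mathbb P\big(|\langle\hat\theta-\theta,y\rangle|>\xi\big)\le2\exp\big(-2\tau\xi^2/V(y)\big).$$

*Proof.* The estimator uses only observed rewards, and $\mathbb E\hat\theta(e)=\phi_e\theta(e)=\theta(e)$. Each play of triple $j$ contributes to $\langle\hat\theta,y\rangle$ a term in $[0,\lambda_j\langle a_j,y\rangle/n_j]$. Terms from different rounds are independent, and their squared ranges sum to
$$\sum_j\lambda_j^2\langle a_j,y\rangle^2/n_j\le V(y)/\tau.$$
Hoeffding's inequality gives the claim. ∎

The lower bounds use the change-of-measure argument of Lai and Robbins (1985) in the following form.

**Lemma A.2.** *Suppose that each item's reward is either zero or a copy of one of several independent Bernoulli sources. Fix a source with mean $p$, and let $n(T)$ count the rounds in which it is observed. Suppose that no optimal action observes it, but that every optimal action does once its mean is changed to $p'\in(0,1)$. Then every consistent policy satisfies*
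$$\liminf_{T\to\infty}\frac{\mathbb E\,n(T)}{\log T}\ge\frac{p'(1-p')}{(p-p')^2}.$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the laws of the history under the two distributions. By the chain rule, their relative entropy is $\mathbb E[n(T)]\operatorname{kl}(p,p')$.

Let $E=\{n(T)>T/2\}$. The cumulative gap is linear in $T$ on $E$ under the first distribution, and on $E^c$ under the second. Consistency thus gives $\mathbb P(E)+\mathbb P'(E^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020) gives
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\big(-\mathbb E[n(T)]\operatorname{kl}(p,p')\big).$$
Combine the two bounds and use $\operatorname{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. ∎

## B PRELIMINARY RESULTS

Throughout this section, $g$ is affine and positive on $\mathcal X$, and $\pi\in[1/m,1]^d$ is a fixed vector of selection probabilities.

**Lemma B.1 (Prices).** *There are $s\in\mathbb R_{>0}^d$, $\Lambda>0$ and $\bar u\in P$ such that*

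1. *$\langle s,y\rangle\le g(y)$ for all $y\in\mathcal X$;*
2. *$\Lambda s_e\bar u_e=\pi_e$ for all $e$;*
3. *$\Lambda g(\bar u)=\sum_e\pi_e$.*

*Proof.* Over $\lambda\in\mathbb R_{\ge0}^{\mathcal X}$, maximize
$$\sum_e\pi_e\log c_e-\sum_x\lambda_xg(x),\qquad\text{where } c=\sum_x\lambda_xx.$$
The objective is finite somewhere, because every item lies in an action. It is upper semicontinuous and tends to $-\infty$ as $\|\lambda\|\to\infty$. So a maximizer exists, and it has $c_e>0$ for all $e$.

Put $s_e=\pi_e/c_e$, $\Lambda=\sum_x\lambda_x$ and $\bar u=c/\Lambda$. Claim 2 is immediate. The partial derivative in $\lambda_x$ is $\langle s,x\rangle-g(x)$. It is nonpositive, which is claim 1, and it vanishes when $\lambda_x>0$. Since $g$ is affine,
$$\Lambda g(\bar u)=\sum_x\lambda_xg(x)=\langle s,c\rangle=\sum_e\pi_e.\qquad∎$$

**Lemma B.2 (after Bansal and Garg, 2017).** *Let $k\ge1$, and let $W\subseteq\mathbb R^k$ be a subspace of dimension at least $k/2$. There is a nonzero PSD matrix $U$ with range in $W$ such that $U\preceq2\operatorname{diag}U$.*

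*Proof.* Let $U$ range over trace-one PSD matrices with range in $W$, and let $M$ range over all trace-one PSD matrices. We must show that
$$\max_U\min_M\langle M,\,2\operatorname{diag}U-U\rangle\ge0.$$
The objective is bilinear and equals $\langle U,2\operatorname{diag}M-M\rangle$. By the minimax theorem, it suffices to find, for each $M$, a unit vector $w\in W$ with $w^\top Mw\le2w^\top(\operatorname{diag}M)w$. By continuity, we may assume that $M$ is positive definite.

Let $D=\operatorname{diag}M$. The PSD matrix $D^{-1/2}MD^{-1/2}$ has trace $k$, so fewer than $k/2$ of its eigenvalues exceed $2$. The eigenvectors with eigenvalue at most $2$ therefore span a space of dimension greater than $k/2$. This space contains a nonzero vector $D^{1/2}w$ with $w\in W$. After normalization, $w$ has the required property. ∎

With $s$ and $\Lambda$ from Lemma B.1, define $u(z)_e=z_e/(\Lambda s_e)$ and
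$$Q=\{z\in[0,1]^d:\ u(z)\in P\}.$$
The polytope $Q$ contains $\pi$, because $u(\pi)=\bar u$.

**Lemma B.3 (Rounding, after Bansal, 2019).** *There is a finitely supported random vector $Z\in Q$ such that $\mathbb EZ=\pi$, $Z$ always has fewer than $2r$ fractional coordinates, and*
$$\operatorname{Var}\langle v,Z\rangle\le2\sum_e\pi_ev_e^2\qquad\text{for all }v\in\mathbb R^d.$$

*Proof.* Consider the distributions on $Q$ with mean $\pi$ whose covariance $\Sigma$ satisfies $\Sigma\preceq2\operatorname{diag}\Sigma$. The point mass at $\pi$ is one of them. The possible pairs of first and second moments of distributions on $Q$ form the convex hull of the compact set $\{(z,zz^\top):z\in Q\}$. This hull is compact, and our conditions are closed. Hence some finitely supported distribution maximizes $\mathbb E\|Z\|^2$ subject to them.

Since $\operatorname{Var}Z_e\le\mathbb EZ_e^2\le\pi_e$, this distribution satisfies the variance bound. It remains to count fractional coordinates.

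Suppose that an atom $z$ has a set $J$ of $k\ge2r$ fractional coordinates. Let $F$ be the face of $P$ that contains $u(z)$ in its relative interior. Then $J\subseteq\operatorname{supp}F$. The vectors $w$ for which $u(w)$ is parallel to $F$ form a subspace of $\mathbb R^{\operatorname{supp}F}$ of codimension at most $r$. Those supported on $J$ therefore form a subspace $W$ of dimension at least $k-r\ge k/2$.

Take $U$ from Lemma B.2, and write $U=\sum_iw_iw_i^\top$ with $w_i\in W$. For small $\eta>0$, all points $z\pm\eta w_i$ lie in $Q$. Spread the mass of $z$ evenly over them. The mean is unchanged, and $\Sigma$ increases by a positive multiple of $U$. So $\Sigma\preceq2\operatorname{diag}\Sigma$ still holds, while $\mathbb E\|Z\|^2$ strictly increases. This contradicts maximality. ∎

**Lemma B.4 (A design with partial coverage).** *There is a design with cost $\sum_e\pi_e$ and variance $V(y)\le3m\,g(y)$ for all $y\in\mathcal X$. Its coverage $\phi$ lies in $[0,1]^d$, has $\phi_e=1$ whenever $\pi_e=1$, and satisfies*
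$$\sum_e\pi_e(1-\phi_e)<2r.$$

*Proof.* Take $Z$ from Lemma B.3. For each atom $z$, we have $u(z)\in P$, so there are $\mu_{z,x}\ge0$ with
$$\sum_x\mu_{z,x}=\Lambda,\qquad\sum_x\mu_{z,x}x_e=z_e/s_e\quad\text{for all }e.\tag{1}$$
For each pair $(z,x)$ with $\mu_{z,x}>0$, include a triple with mass $\mathbb P(Z=z)\mu_{z,x}$, action $x$, and weights
$$a(e)=x_e\,\mathbf 1\{z_e=1\}\,s_e/\pi_e.$$

**Cost.** Since $g$ is affine, the cost is $\Lambda\,\mathbb E\,g(u(Z))=\Lambda g(\bar u)=\sum_e\pi_e$.

**Coverage.** By (1), $\phi_e=\mathbb P(Z_e=1)/\pi_e\le1$. If $\pi_e=1$, then $Z_e=1$ almost surely and $\phi_e=1$. Moreover,
$$\sum_e\pi_e(1-\phi_e)=\mathbb E\sum_eZ_e\mathbf 1\{Z_e<1\}<2r.$$

**Variance.** Fix $y\in\mathcal X$ and an atom $z$. When $z_e=1$, equation (1) shows that the function $x\mapsto x_e$ has norm $1/\sqrt{s_e}$ in $L^2(\mu_{z,\cdot})$. The triangle inequality in that space gives
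$$\Big(\sum_x\mu_{z,x}\Big(\sum_{e\in y:\,z_e=1}\frac{x_es_e}{\pi_e}\Big)^2\Big)^{1/2}\le\sum_{e\in y:\,z_e=1}\frac{\sqrt{s_e}}{\pi_e}\le\sum_{e\in y}z_e\frac{\sqrt{s_e}}{\pi_e}.$$
Square both sides, average over $Z$, and apply Lemma B.3:
$$V(y)\le\mathbb E\Big(\sum_{e\in y}Z_e\frac{\sqrt{s_e}}{\pi_e}\Big)^2\le\Big(\sum_{e\in y}\sqrt{s_e}\Big)^2+2\sum_{e\in y}\frac{s_e}{\pi_e}.$$
The first term is at most $m\langle s,y\rangle$ by Cauchy–Schwarz. The second is at most $2m\langle s,y\rangle$ because $\pi_e\ge1/m$. Finally, $\langle s,y\rangle\le g(y)$ by Lemma B.1. ∎

## C PROOFS OF MAIN RESULTS (SECTION 4)

### Proof of Proposition 1

The actions have disjoint nonempty supports, so $P$ is a simplex. The face spanned by $\mathcal A\subseteq\mathcal X$ has $|\operatorname{supp}F|-\dim F=1+\sum_{x\in\mathcal A}(|x|-1)$. Hence $r=L(m-1)+1$. We consider two distributions, each with gap $\Delta$.

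**Correlated blocks.** Give the singletons reward zero, and let the items of each block share one source. The first block has mean $1/2$, and the others have mean $1/2-\Delta/m$. Apply Lemma A.2 to each suboptimal block with $p'=1/2+\Delta/m$, so that $p'(1-p')\ge1/5$. Using $r\le2(L-1)m$, we get
$$\liminf_T\frac{R_T}{\log T}\ge\frac{(L-1)m^2}{20\Delta}\ge\frac{mr}{40\Delta}.$$

**Independent arms.** Give one item of each action its own source, and give all other items reward zero. One source has mean $1/2$, and the others have mean $1/2-\Delta$. There are $|\mathcal X|-1=d-r$ suboptimal actions. Lemma A.2 with $p'=1/2+\Delta$ gives the lower bound $(d-r)/(20\Delta)$.

Since $d+mr\le(d-r)+2mr$, the larger of the two bounds is at least $(d+mr)/(100\Delta)$. ∎

### Proof of Theorem 3

Let $\Phi$ be the set of coverage vectors of designs that have cost at most $d/m+4r$ and variance $V\le3mg$ on $\mathcal X$. Coverage, cost and variance are linear in the masses. Concatenating two designs with rescaled masses therefore shows that $\Phi$ is convex.

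**Covering a weighted majority of items.** Let $q$ be a probability vector on the items. Apply Lemma B.4 with
$$\pi_e=\min\{1,\ 1/m+4rq_e\}.$$
Then $\sum_e\pi_e\le d/m+4r$, so the resulting coverage $\phi$ belongs to $\Phi$. For each $e$, either $\phi_e=1$ or $\pi_e\ge4rq_e$. Hence
$$4r\sum_eq_e(1-\phi_e)\le\sum_e\pi_e(1-\phi_e)<2r,$$
which means that $\langle q,\phi\rangle>1/2$.

**Covering every item.** Suppose that $\Phi$ were disjoint from the open convex set $(1/2,\infty)^d$. A separating hyperplane would have a nonnegative normal, because that set is unbounded in every positive direction. Normalizing it would give a probability vector $q$ with $\langle q,\phi\rangle\le1/2$ for all $\phi\in\Phi$. This contradicts the previous step. So some $\phi\in\Phi$ has $\phi_e>1/2$ for every $e$.

**Rescaling.** In the corresponding design, divide each $a_j(e)$ by $\phi_e$. The design becomes unbiased. The weights are nonnegative and at most double, so $V\le12mg$. Next multiply all masses by $12m$ and divide all weights by $12m$. The design remains unbiased, its variance is at most $g$, and its cost is at most $12(d+4mr)$.

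**Reducing the support.** Coverage, variance and cost depend only on $\sum_j\lambda_j\big(a_j,\ a_ja_j^\top,\ g(x_j)\big)$. This vector lies in a space of dimension $d+d(d+1)/2+1\le3d^2$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $3d^2$ of the same terms. ∎

### Proof of Theorem 2

Write $C=12(d+4mr)$. Each $\mathcal X_\ell$ is the vertex set of a face of $P$, and $g_\ell$ is affine with $g_\ell\ge\epsilon_\ell$ on $\mathcal X_\ell$. So Theorem 3 applies in every phase and gives a design of cost at most $C$.

**Concentration.** Condition on the history before phase $\ell$. Apply Lemma A.1 with $\tau=128\beta/\epsilon_\ell$ and $\xi=g_\ell(y)/16$. Since $V(y)\le g_\ell(y)$ and $g_\ell(y)\ge\epsilon_\ell$, the bound
$$|\langle\hat\theta_\ell-\theta,y\rangle|\le g_\ell(y)/16\tag{2}$$
fails for a given $y\in\mathcal X_\ell$ with probability at most $2e^{-\beta}$. At most $T$ phases begin. Thus (2) holds for all completed phases and all $y\in\mathcal X_\ell$, except with probability at most $2T|\mathcal X|e^{-\beta}=2/(mT)$. The exceptional event contributes at most $2$ to $R_T$. From now on, assume that it does not occur.

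**The estimated gaps are accurate.** We show by induction that $\mathcal X_\ell$ contains every optimal action and that
$$\tfrac12\big(\Delta(y)+\epsilon_\ell\big)\le g_\ell(y)\le2\big(\Delta(y)+\epsilon_\ell\big)\qquad\text{for all }y\in\mathcal X_\ell.\tag{3}$$
For $\ell=1$, this holds because $g_1=\epsilon_1=m$ and $\Delta(y)\le m$.

Assume the claim for a completed phase $\ell$. By (2) and (3), the estimated value of $y$ has error at most $(\Delta(y)+\epsilon_\ell)/8$. Let $v^*$ be the optimal value. Every estimated value is then at most $v^*+\epsilon_\ell/8$, and that of an optimal action is at least $v^*-\epsilon_\ell/8$. It follows that
$$|\hat\Delta_\ell(y)-\Delta(y)|\le\Delta(y)/8+\epsilon_\ell/4.\tag{4}$$
In particular, every optimal action passes the test in Step 5. The right side of (4) is at most $\frac12(\Delta(y)+\epsilon_{\ell+1})$, which gives (3) for $\ell+1$.

**Suboptimal actions are discarded.** By (4), an action that passes the test in phase $\ell$ has $\frac78\Delta(y)\le\epsilon_\ell/2$, so $\Delta(y)<\epsilon_\ell$. Let $\ell^*$ be the first index with $\epsilon_{\ell^*}\le\Delta$. In phase $\ell^*$, exactly the optimal actions pass. They are the vertex set of a face, so no later phase incurs regret.

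**Summing over phases.** We have $\epsilon_{\ell^*}>\Delta/2$. Hence $\ell^*\le\log_2(4m/\Delta)$ and $\sum_{\ell\le\ell^*}1/\epsilon_\ell\le4/\Delta$. By (3), the cumulative gap in phase $\ell$ is at most
$$\sum_jn_j\Delta(x_j)\le\frac{128\beta}{\epsilon_\ell}\sum_j2\lambda_jg_\ell(x_j)+3d^2m\le\frac{256\beta C}{\epsilon_\ell}+3d^2m.$$
Therefore $R_T\le1024\beta C/\Delta+3d^2m\log_2(4m/\Delta)+2$, as claimed. ∎

## D PROOFS FOR ASSIGNMENTS (SECTION 5.1)

### Proof of Corollary 4

The assignment polytope consists of the nonnegative $N\times K$ matrices with row sums equal to $1$ and column sums at most $1$. The entries sum to $N$, so at most $N$ columns are tight. Hence $r\le2N$ and $d+4mr\le9NK$, and Theorem 2 gives the upper bound.

For the lower bound, let $\delta=\Delta$ if $K>N$ and $\delta=\Delta/2$ if $K=N$. Use independent Bernoulli rewards with mean $1/2$ on the pairs $(i,i)$ and mean $1/2-\delta$ elsewhere. The smallest positive gap is $\Delta$, and the regret is $\delta$ times the expected number of off-diagonal pairs played.

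Each off-diagonal pair $e$ lies in an assignment with at most one other off-diagonal pair. If its mean is raised to $p'=1/2+2\delta$, that assignment has value above $N/2$, so every optimal assignment contains $e$. Since $p'(1-p')\ge3/16$, Lemma A.2 shows that $e$ is played at least $(1-o(1))\log T/(48\delta^2)$ times in expectation. Sum over the $N(K-1)$ off-diagonal pairs and use $\delta\le\Delta$. ∎

### Balanced prices

The analysis of CUCB needs prices under which few pairs are close to being optimal. We obtain them by averaging shortest-path potentials.

**Lemma D.1.** *Suppose that the optimal assignment $x^*$ is unique. There are numbers $s_e>0$, for $e\notin x^*$, such that*
$$\sum_{e\in x\setminus x^*}s_e\le\Delta(x)\quad\text{for all }x\in\mathcal X,\qquad\sum_{e\notin x^*}\frac1{s_e}\le\frac{2(N+1)K\log(N+1)}{\Delta}.$$

*Proof.* Label the resources so that $x^*$ gives resource $i$ to user $i$.

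**The exchange graph.** Take nodes $1,\ldots,N$, and add a node $0$ if $K>N$. Let $n\le N+1$ be the number of nodes. For a resource $a$, let $h(a)=a$ if $a\le N$ and $h(a)=0$ otherwise. For each pair $(i,a)\notin x^*$, add an arc from $i$ to $h(a)$ of length
$$w_{ia}=\theta(i,i)-\theta(i,a).$$
If node $0$ exists, add an arc of length zero from $0$ to every other node. The graph is strongly connected.

Moving the users of a simple cycle along its arcs produces an assignment other than $x^*$, whose gap equals the length of the cycle. So every simple cycle has length at least $\Delta$, and hence so does every nonempty closed walk. Shortest-path distances $D(v,v')$ are therefore well defined, and $D(v,v')+D(v',v)\ge\Delta$ for $v\ne v'$.

**The prices.** For a node $v$ and an arc from $i$ to $j$ of length $w$, the *reduced length* $D(v,i)+w-D(v,j)$ is nonnegative. Let $s^v_{ia}$ be the reduced length of the arc of $(i,a)$, and set
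$$s_{ia}=\frac1n\sum_vs^v_{ia}.$$

Given an assignment $x$, take the arcs of $x\setminus x^*$, together with the arc from $0$ to $i$ for each resource $i\le N$ that $x$ leaves unused. These arcs have total length $\Delta(x)$, and in-degree equals out-degree at every node. So their reduced lengths also sum to $\Delta(x)$, for every $v$. Dropping the arcs that leave node $0$ and averaging over $v$ gives the first claim.

**Few prices are small.** Fix a resource $a$, and let $j=h(a)$. For distinct users $i,i'\ne a$, we have $D(i',j)\le w_{i'a}$, so
$$s^{i'}_{ia}\ge D(i',i)+w_{ia}-w_{i'a}.$$
Adding the same inequality with $i$ and $i'$ exchanged yields
$$s^{i'}_{ia}+s^{i}_{i'a}\ge D(i',i)+D(i,i')\ge\Delta.$$
In addition, $s^j_{ia}=D(j,i)+w_{ia}\ge\Delta$. Let $I$ be any set of $k$ users that does not contain $a$, so that $j\notin I$. Summing these inequalities gives
$$\sum_{i\in I}s_{ia}\ge\frac\Delta n\Big(\binom k2+k\Big)=\frac{k(k+1)\Delta}{2n}.$$
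Thus the $k$-th smallest price at resource $a$ is at least $(k+1)\Delta/(2n)$, and
$$\sum_{i\ne a}\frac1{s_{ia}}\le\frac{2n}\Delta\sum_{k=1}^N\frac1{k+1}\le\frac{2(N+1)\log(N+1)}\Delta.$$
Summing over the $K$ resources gives the second claim. ∎

### Proof of Theorem 5

Let $\gamma=\log(NKT)$. The successive observations of a fixed item are i.i.d., because $x_t$ is chosen before $Y_t$ is drawn. By Hoeffding's inequality and a union bound, the average of the first $k$ observations of $e$ is within $\sqrt{\gamma/k}$ of $\theta(e)$ for all $e$ and all $k\le T$, except with probability at most $2/(NKT)$. The exceptional event contributes at most $2$ to the regret. Assume that it does not occur.

Then the indices $U_t$ in round $t$ satisfy $U_t(e)\ge\theta(e)$. The excess $U_t(e)-\theta(e)$ is at most $1$ before the first observation and at most $2\sqrt{\gamma/k}$ after $k$ observations. Since $x_t$ maximizes the total index,
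$$\Delta(x_t)\le U_t(x^*\setminus x_t)-\theta(x_t\setminus x^*)\le\sum_{e\in x_t\setminus x^*}\big(U_t(e)-\theta(e)\big).$$

Let $n_e$ be the number of plays of $e$, and let $R=\sum_t\Delta(x_t)$. An item with $n_e\ge1$ contributes a total of at most
$$1+2\sqrt\gamma\,(2\sqrt{n_e}-1)\le4\sqrt{\gamma n_e},$$
where we used $2\sqrt\gamma\ge1$.

Take $s$ from Lemma D.1, and let $H=\sum_{e\notin x^*}1/s_e$. The first claim of that lemma gives $\sum_{e\notin x^*}n_es_e\le R$. By Cauchy–Schwarz,
$$R\le4\sqrt\gamma\sum_{e\notin x^*}\sqrt{n_e}\le4\sqrt{\gamma H\sum_{e\notin x^*}n_es_e}\le4\sqrt{\gamma HR}.$$
Hence $R\le16\gamma H$, and the second claim of Lemma D.1 completes the proof. ∎

## E PROOFS FOR THE REMAINING SETTINGS (SECTIONS 5.2 AND 5.3)

### Proof of Corollary 6

Fix $u$ in the relative interior of a face $F$, and note that $\sum_eu_e\le m$. We bound the linear rank of the tight constraints, as described in Appendix A.

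**Matroid intersections.** By Edmonds (1970), $P$ is defined by $u\ge0$ and $u(A)\le\rho_i(A)$ for all sets $A$ and $i=1,2$, where $\rho_1,\rho_2$ are the matroid rank functions.

Fix one of the two matroids. If $A$ is tight, so is $A\cap\operatorname{supp}u$, so it suffices to consider tight subsets of $\operatorname{supp}u$. By submodularity, these are closed under union and intersection. Take a maximal chain $\emptyset=A_0\subsetneq\cdots\subsetneq A_k$ of them.

For any tight $A$, maximality gives $A\subseteq A_k$. It also forces the tight set $A_{j-1}\cup(A\cap A_j)$ to equal $A_{j-1}$ or $A_j$. Thus $A$ is a union of differences $A_j\setminus A_{j-1}$, and the tight constraints have linear rank at most $k$. The numbers $u(A_j)$ are strictly increasing integers in $[0,m]$, so $k\le m$. Counting both matroids gives $r\le2m$.

**Matchings.** By Edmonds (1965), $P$ is defined by nonnegativity, a degree constraint at each vertex, and the constraints $u(E[S])\le(|S|-1)/2$ for odd vertex sets $S$ with $|S|\ge3$. Here $E[S]$ is the set of edges inside $S$. Cunningham and Marsh (1978) show that, for every integer objective, the dual of this linear program has an optimal solution whose odd sets with positive multipliers form a laminar family.

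By complementary slackness, each rational objective that is maximized at $u$ lies in the span of the following vectors:

- the tight degree constraints;
- the unit vectors outside $\operatorname{supp}u$;
- the constraints of some laminar family of tight odd sets.

Rational points are dense in the normal cone at $u$, so finitely many such subspaces cover that cone. A convex set covered by finitely many subspaces lies in one of them. The cone contains every tight constraint, so a single laminar family suffices to span them all.

At most $2m$ degree constraints are tight. A laminar family of odd subsets of an odd set $S$, each of size at least three, has at most $(|S|-1)/2$ members. This follows by induction, because the maximal proper members and the uncovered vertices partition $S$ into at least three odd parts. The maximal sets of our family are disjoint and tight, so the family has at most $\sum_Su(E[S])\le m$ members, where the sum is over those maximal sets. Hence $r\le3m$.

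**Regret.** The actions of maximum size form a face, so the rank bounds apply to them as well. Theorem 2 gives the upper bounds.

For the complete graph, use independent Bernoulli rewards with mean $1/2$ on a fixed perfect matching and mean $1/2-\delta$ elsewhere, where $\delta=\Delta/2$. Each of the $n(n-2)/2$ other edges lies in a perfect matching with exactly one more such edge. The argument of Corollary 4 then gives $\liminf_TR_T/\log T\ge n(n-2)/(48\Delta)$. ∎

### Proof of Corollary 7

In an acyclic graph, $P$ is the set of nonnegative unit flows from the source to the sink. The $n$ conservation equations have linear rank at most $n-1$, so $r\le n-1$ and Theorem 2 applies.

For tightness, join the source to the sink by $L$ internally disjoint paths of length $m$ and by $d-Lm$ direct arcs. The paths of this graph form the action set of Proposition 1, and the graph has $n=L(m-1)+2=r+1$ nodes. ∎
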